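\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tow}{tow}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\R}{R_{\D}}

\title{On the Derandomization of the Stochastic Majority Vote:\\ From a Rounding Algorithm to the Price of Determinism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disintegrated PAC-Bayesian bounds certify one majority vote, provided that it is drawn at random from a learned distribution. We ask what it costs to remove this draw. With $M$ voters and $n$ examples, classical derandomization adds $O(\ln(nM)/n)$ to the expected risk. We improve the dependence on $M$ exponentially: a deterministic rule selects a vote whose expected risk exceeds that of any given stochastic majority vote by $O((\ln\ln M)^2\ln n/n)$. The rule is based on list decoding, and it derandomizes any learner with a bounded loss on a finite domain. We also prove that some dependence on $M$ is unavoidable. Over decision stumps in the plane, a stochastic vote can have risk near $0$ while every deterministic learner needs $\Omega(\log^*M)$ examples to find a vote noticeably better than chance. For Dirichlet distributions, the classical factor two is the best guarantee that a deterministic learner can offer independently of $M$.
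\end{abstract}

\section{Introduction}

PAC-Bayesian theory \cite{mcallester,seeger} gives some of the tightest risk certificates for ensembles. They do not depend explicitly on the number of voters, but they concern a randomized predictor. Transferring them to a weighted majority vote is a long-standing concern, usually addressed through surrogates such as the factor-two bound \cite{langford}, the C-bound \cite{lacasse} or the second-order bound \cite{masegosa}.

Zantedeschi et al.\ \cite{zantedeschi} avoided surrogates by placing the randomness on the weights of the vote. Bastian et al.\ \cite{bastian} then applied disintegrated bounds \cite{catoni,blanchard,rivasplata,viallard} to certify a single weight vector drawn from the learned distribution. Their predictor is deterministic, but their learner is not, and the certificate is lost if the draw is replaced by a choice. This leaves the underlying question open. \emph{Can a deterministic learner output one majority vote that is as good as the stochastic one, and at what cost?}

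The standard approach replaces the distribution by a list of polynomially many votes and selects one of them with fresh data. It needs a number of examples essentially logarithmic in the number $M$ of voters. This looks like a natural limit, since $n$ examples can validate only $e^{O(n)}$ candidates, and their order supplies only $O(n\ln n)$ random bits.

We show that the limit lies far lower, but that it does depend on $M$.
\textit{(i)} A deterministic rule matches any stochastic majority vote to constant accuracy with $\widetilde O((\ln\ln M)^2)$ examples (Theorem~\ref{thm:main}). More generally, any randomized learner with a bounded loss on a finite example space $\Z$ can be made deterministic with $\widetilde O((\ln\ln\ln|\Z|)^2)$ additional examples.
\textit{(ii)} No deterministic learner achieves this with $o(\log^*M)$ examples, even when the voters are decision stumps on two features (Theorem~\ref{thm:stumps}).
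\textit{(iii)} For Dirichlet distributions, no deterministic learner improves on the factor two uniformly in $M$ (Theorem~\ref{thm:two}).
These results are asymptotic, and we do not close the gap between \textit{(i)} and \textit{(ii)}.

\textbf{Organization of the paper.}
Section~\ref{sec:basics} fixes the setting, and Section~\ref{sec:known} reviews existing ways to obtain a deterministic vote. Section~\ref{sec:results} states our results. Section~\ref{sec:algo} describes and analyzes the rounding algorithm. The lower bounds are proved in Appendix~\ref{app}.

\section{Basics on Stochastic Majority Votes}
\label{sec:basics}

\subsection{Setting}

Let $\D$ be an unknown distribution on $\Z=\mathcal X\times\mathcal Y$, where the label set $\mathcal Y$ is finite and ordered. Given voters $h_1,\dots,h_M:\mathcal X\to\mathcal Y$, each vector $\rho$ in the simplex $\W\subset\mathbb R^M$ defines the vote
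\[
\MV_\rho(x)=\operatorname*{arg\,max}_{y\in\mathcal Y}\ \sum_{j=1}^M\rho_j\,\mathrm I[h_j(x)=y],
\]
with ties going to the smallest label. For $z=(x,y)$, the loss is $\ell(\rho,z)=\mathrm I[\MV_\rho(x)\ne y]$ and the risk is $\R(\rho)=\E_{z\sim\D}\ell(\rho,z)$. A \emph{hyper-posterior} is a distribution $Q$ on $\W$. The risk of the associated stochastic majority vote is $\R(Q)=\E_{\rho\sim Q}\R(\rho)$. Likewise, $\R(I)$ is the average risk of the entries of a finite list $I$.

A \emph{learner with $b$ random bits} is a map $A:\Z^n\times\{0,1\}^b\to\W$. It is \emph{deterministic} if $b=0$. Learners may depend on $Q$ and on the order of the sample. We set $\tow(0)=1$, $\tow(k+1)=2^{\tow(k)}$ and $\log^*x=\min\{k:\tow(k)\ge x\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $n\ge2$.

\subsection{Classical and Disintegrated PAC-Bayesian Bounds}

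Let $\widehat R_S$ denote the empirical risk, $\mathrm{kl}$ the binary KL divergence, and $\mathrm{kl}^{-1}(q\|\epsilon)=\max\{p:\mathrm{kl}(q\|p)\le\epsilon\}$.

\begin{theorem}[\small PAC-Bayesian bound for stochastic majority votes \cite{seeger,maurer,zantedeschi}]
\label{thm:pb}
For any distribution $\D$, hyper-prior $P$ on $\W$, $n\ge8$ and $\delta\in(0,1]$, we have
\[
\Prob_{S\sim\D^n}\left[\forall Q,\ \ \R(Q)\le B_S(Q)\triangleq\mathrm{kl}^{-1}\!\left(\widehat R_S(Q)\,\Big\|\,\frac{\mathrm{KL}(Q\|P)+\ln\frac{2\sqrt n}{\delta}}{n}\right)\right]\ge1-\delta .
\]
\end{theorem}

The disintegrated bounds of \cite{bastian} have the same form for one vector $\rho\sim Q$, with the KL divergence replaced by a log-density ratio or a R\'enyi divergence. Their probability is taken over both $S$ and $\rho$.

\section{Existing Routes to a Deterministic Vote}
\label{sec:known}

\textbf{Surrogates.}
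One can output the mean of $Q$. For a Dirichlet distribution in binary classification, whenever the mean vote errs, a random vote errs with probability at least $\frac12$. Its risk is therefore at most $2\R(Q)$. The factor can be reduced when the margins \cite{biggs} or the weights \cite{leblanc} are favorable.

\textbf{Sparsification.}
A second route starts by replacing $Q$ with a list, following Newman \cite{newman} and Alth\"ofer \cite{althofer}. The next two lemmas hold for any hypotheses and any loss in $[0,1]$.

\begin{lemma}[\small Sparsification]
\label{lem:sparse}
Suppose that there are at most $\Pi$ distinct functions $\ell(\cdot,z)$, $z\in\Z$. For any $Q$ and any positive integer $m\ge n^2\ln\Pi$, there is a list $I$ of $m$ hypotheses such that $\R(I)\le\R(Q)+\frac1n$ for all $\D$.
\end{lemma}
\begin{proof}
Draw the entries independently from $Q$. By Hoeffding's inequality, their average loss on a given $z$ exceeds $\E_{\rho\sim Q}\ell(\rho,z)+\frac1n$ with probability at most $e^{-2m/n^2}<1/\Pi$. Hence some list works for every $z$.
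\end{proof}

For majority votes, $\ell(\cdot,(x,y))$ depends only on the relative order of $h_1(x),\dots,h_M(x),y$. Thus $\Pi\le(M+1)^{M+1}$.

\textbf{Selection from a list.}
An entry can then be chosen either by von Neumann's extraction of random bits \cite{vonneumann} or by validation.

\begin{lemma}[\small Selection]
\label{lem:select}
Let $I$ be a list of $4^\nu$ hypotheses, $\nu\ge1$, and consider a sample of size $v$.
\begin{enumerate}
\item[(i)] A deterministic rule returns an entry with expected risk at most $\R(I)+4\nu/v$.
\item[(ii)] With probability at least $1-\delta$, an empirical risk minimizer in $I$ has risk at most $\R(I)+C\sqrt{\R(I)t/v}+Ct/v$, where $t=\ln(2|I|/\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{(i)} Represent each example by its vector of losses on $I$. Form $k=\lfloor(v-1)/2\rfloor$ disjoint pairs and keep one spare example. If at least $2\nu$ pairs consist of distinct vectors, compare the first $2\nu$ such pairs lexicographically. By symmetry the outcomes are independent fair bits, and we return the uniform entry that they index.

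Otherwise, return an entry of least loss on the spare example. Its expected risk is at most $\R(I)+\theta$, where $\theta$ is the probability that two independent loss vectors differ. The overall excess is at most
\[
\theta\,\Prob[\mathrm{Bin}(k,\theta)<2\nu]=\sum_{i=1}^{2\nu}\frac{i}{k+1}\Prob[\mathrm{Bin}(k+1,\theta)=i]\le\frac{2\nu}{k+1}\le\frac{4\nu}{v}.
\]
\textit{(ii)} By Bernstein's inequality and a union bound, every entry satisfies $|\widehat R_S-\R|\le\sqrt{2\R t/v}+t/v$. Compare the minimizer with an entry of risk at most $\R(I)$ and solve the resulting quadratic inequality.
\end{proof}

Together, these lemmas give an expected excess risk of $O(\ln(nM)/n)$. We know of no earlier method whose dependence on $M$ is substantially below logarithmic.

\textbf{Randomness as a resource.}
Ben-David et al.\ \cite{bendavid1,bendavid2} separate randomized from deterministic proper learning when only positive examples are observed. Here the sample is fully labeled, and we study how many examples are needed to replace the randomness.

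\section{Derandomized Stochastic Majority Vote}
\label{sec:results}

\subsection{A Doubly Logarithmic Upper Bound}

Our main result reduces the dependence on the number of voters exponentially.

\begin{theorem}[\small Deterministic rounding of stochastic majority votes]
\label{thm:main}
For any $M$ voters, hyper-posterior $Q$ and sample size $n$, let
\[
\Lambda(n,M)=\ln^2\!\Big(e+\frac{\ln M}{\ln n}\Big).
\]
There are deterministic learners $A_Q$ and $A'_Q$ such that, for any distribution $\D$ and $\delta\in(0,1]$, we have
\begin{gather}
\E_{S\sim\D^n}\R(A_Q(S))\ \le\ \R(Q)+C\,\frac{\Lambda(n,M)\ln n}{n},\label{eq:exp}\\
\Prob_{S\sim\D^n}\left[\R(A'_Q(S))\le\R(Q)+C\sqrt{\frac{\R(Q)\ln\frac n\delta}{n}}+C\,\frac{\Lambda(n,M)\ln\frac n\delta}{n}\right]\ge1-\delta.\label{eq:hp}
\end{gather}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sparse} with $\Pi=(M+1)^{M+1}$ and $m$ the least power of four that is at least $n^2\ln\Pi$. Then $m\le4n^2(M+1)^2$, so $\ln m/\ln n\le6+2\ln M/\ln n$. Now apply Theorem~\ref{thm:list} below to this list.
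\end{proof}

Up to a constant, the excess in \eqref{eq:exp} is never larger than $\ln(nM)/n$. It tends to zero as soon as $\ln\ln M=o(\sqrt{n/\ln n})$, whereas the classical bound needs $\ln M=o(n)$. The theorem makes no assumption on margins, on the number of classes or on the shape of $Q$. It can therefore be applied to the output of any self-bounding algorithm.

\begin{corollary}[\small PAC-Bayesian bound without a random draw]
Let $Q$ be learned from $S'\sim\D^{n'}$ with $n'\ge8$, and let $B=B_{S'}(Q)$. For an independent sample $S\sim\D^n$, we have
\[
\Prob_{S',S}\left[\R(A'_Q(S))\le B+C\sqrt{\frac{B\ln\frac n\delta}{n}}+C\,\frac{\Lambda(n,M)\ln\frac n\delta}{n}\right]\ge1-2\delta .
\]
\end{corollary}
\begin{proof}
Apply \eqref{eq:hp} conditionally on $S'$ and take a union bound with Theorem~\ref{thm:pb}. The list of Lemma~\ref{lem:sparse} can be chosen measurably in $Q$, because $M$ voters define finitely many distinct votes.
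\end{proof}

The same argument applies beyond majority votes.

\begin{corollary}[\small Derandomization of arbitrary learners]
Consider any hypothesis class, any loss in $[0,1]$ and any example space with $3\le|\Z|<\infty$. For every randomized learner, there is a deterministic learner with outputs in the same class that uses $n$ additional examples and whose expected risk, for every $\D$, is larger by at most
\[
C\,\frac{\ln n}{n}\,\ln^2\!\Big(e+\frac{\ln\ln|\Z|}{\ln n}\Big).
\]
\end{corollary}
\begin{proof}
Let $Q$ be the law of the randomized learner's output given its sample. Apply Lemma~\ref{lem:sparse} with $\Pi=|\Z|$ and $m\le4n^2\ln|\Z|$ a power of four. Then apply Theorem~\ref{thm:list}(i) to the additional examples.
\end{proof}

\subsection{The Dependence on the Number of Voters Is Necessary}

One might now expect $M$ to disappear entirely, as it does in Theorem~\ref{thm:pb}. This fails already for decision stumps. On $\mathcal X=\{1,\dots,N\}^2$ with labels $\pm1$, consider the $M=4N$ voters
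\[
x\mapsto\pm\operatorname{sign}(x_i-\theta),\qquad i\in\{1,2\},\quad\theta\in\{\tfrac12,\tfrac32,\dots,N-\tfrac12\}.
\]

\begin{theorem}[\small Impossibility for decision stumps]
\label{thm:stumps}
For any $\epsilon\in(0,\frac12)$ there is $C_\epsilon$ such that the following holds whenever $N\ge\tow(C_\epsilon(n+b))$. There is a hyper-posterior $Q$ such that, for every learner $A$ with $b$ random bits, some finitely supported $\D$ satisfies
\[
\R(Q)\le\epsilon\qquad\text{and}\qquad\R(A(S,\omega))\ge\tfrac12-\epsilon\quad\text{for all }S\in\operatorname{supp}(\D)^n,\ \omega\in\{0,1\}^b .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stumps}.
\end{proof}

Here $Q$ does not depend on the data. With any hyper-prior $P=\frac12Q+\frac12P_0$, the KL divergence, the R\'enyi divergences and the log-density ratio are all at most $\ln2$. For small $\epsilon$ and large $n$, disintegration thus certifies a nearly perfect vote, while the learner $A$ does about as well as chance. The value $\frac12$ is optimal, since one of the two constant votes has risk at most $\frac12$.

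For Dirichlet hyper-posteriors in binary classification, the mean vote limits the loss to a factor two. We show that no deterministic learner does better. Consider the voters $h_j(x)=x_j$ on $\mathcal X=\{-1,1\}^M$.

\begin{theorem}[\small Optimality of the factor two]
\label{thm:two}
For any $a>0$ and $\epsilon\in(0,\frac12)$ there is $C_{a,\epsilon}$ such that the following holds whenever $M\ge\tow(C_{a,\epsilon}(n+b))$. Let $Q=\mathrm{Dir}(\frac aM,\dots,\frac aM)$. For every learner $A$ with $b$ random bits and every $p\in(0,1]$, some finitely supported $\D$ satisfies
\[
\R(Q)\le p\,(\tfrac12+\epsilon)\qquad\text{and}\qquad\R(A(S,\omega))\ge p\,(1-\epsilon)\quad\text{for all }S\in\operatorname{supp}(\D)^n,\ \omega\in\{0,1\}^b .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

It is well known that the factor two is attained by the mean vote. Theorem~\ref{thm:two} extends this to every deterministic way of choosing weights from the data. The statement concerns a worst-case voter set and a fixed total concentration $a$.

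\subsection{The Price of Determinism}

To compare the upper and lower bounds, define
\[
\Delta(n,M)=\sup_{h_1,\dots,h_M,\,Q}\ \ \inf_{A\text{ deterministic}}\ \ \sup_{\D}\ \Big\{\E_{S\sim\D^n}\R(A(S))-\R(Q)\Big\}.
\]

\begin{corollary}[\small Price of determinism]
\label{cor:price}
For all $n\ge2$ and $M\ge1$, we have
\[
c\,\min\Big\{1,\frac{\log^*M-\log^*n-C}{n}\Big\}\ \le\ \Delta(n,M)\ \le\ C\,\frac{\Lambda(n,M)\ln n}{n}.
\]
\end{corollary}
\begin{proof}
The upper bound is \eqref{eq:exp}. For the lower bound, see Appendix~\ref{app:price}.
\end{proof}

\section{Rounding Algorithm}
\label{sec:algo}

In this section, the hypotheses are arbitrary and the loss lies in $[0,1]$. The algorithm repeatedly replaces a list of size $m$ by a sublist of size about $m^{7/8}$ with almost the same average risk. It therefore needs $O(\ln\ln m)$ rounds, and the cost of a round will not depend on $m$.

We use a family of sublists so large that a sublist can encode a message, yet each example is handled badly by only a few of its members. An example $z$ proposes the sublist that encodes which members of a fixed subfamily are bad for $z$. If such proposals are good for most examples, we keep one. If they are not, they can be decoded from other examples. The sample then reveals which members of the subfamily are bad for \emph{unseen} examples, and we avoid those members.

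\subsection{Sublists Indexed by Polynomials}

Let $I$ be a list of size $4^\nu\ge n^{64}$, so that $\nu\ge32$. Set
\[
f=\lceil7\nu/8\rceil,\qquad k=2(\nu-f),\qquad K=2^k,\qquad s=4Kn^3,
\]
and let $\F$ be the field with $2^f$ elements. We have $f\le\frac{29}{32}\nu$ and $0<k\le\nu/4$. Hence $|\F|/K^2\ge2^{3\nu/8}\ge n^{12}\ge32n^7$, which gives
\begin{equation}
|\F|\ge2ns^2.\label{eq:field}
\end{equation}
Index the entries of $I$ by $\F\times\F\times\{0,1\}^k$, and fix a surjective $\F_2$-linear map $\tau:\F\to\{0,1\}^k$. A polynomial $p\in\F[X]$ of degree at most $s$ defines the sublist
\[
I_p=\big\{\big(a,b,\tau(b\,p(a))\big):a,b\in\F\big\},\qquad|I_p|=4^f.
\]
We call $p$ \emph{unfair} to an example $z$ if the average loss of $I_p$ on $z$ exceeds that of $I$ by more than $\frac1n$. Let $U(z)$ be the set of polynomials of degree at most $s$ that are unfair to $z$, and let $u(p)=\Prob_{z\sim\D}[p\in U(z)]$. Since the loss is in $[0,1]$,
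\begin{equation}
\R(I_p)\le\R(I)+\tfrac1n+u(p).\label{eq:sub}
\end{equation}

The family $(I_p)$ is a Reed--Solomon code concatenated with a linear hash. The next lemma follows the standard analysis of such codes \cite{stv}, and the link between sampling and list decoding is developed in \cite{tashma}. For the running time only, we use the following result \cite{gs,rr}. Given $\Gamma\subseteq\F^2$, all polynomials of degree at most $s$ whose graph contains more than $\sqrt{s|\Gamma|}$ points of $\Gamma$ can be listed deterministically in time polynomial in $|\F|$.

\begin{lemma}[\small Few sublists are unfair]
\label{lem:few}
For every example $z$ we have $|U(z)|<s$. Moreover, $U(z)$ can be computed from the losses on $z$ in time polynomial in $|I|$.
\end{lemma}
\begin{proof}
Let $z_a(b,e)$ be the loss on $z$ of the entry $(a,b,e)$. Equip $\F\times\{0,1\}^k$ with the uniform probability, and for $v\in\F$ put
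\[
\psi_v(b,e)=K\,\mathrm I[e=\tau(bv)]-1,\qquad d(a,v)=\langle z_a,\psi_v\rangle=\E_b z_a(b,\tau(bv))-\E_{b,e}z_a(b,e).
\]
Each $\psi_v$ has mean zero and squared norm $K-1$. For $v\ne v'$, the element $\tau(b(v-v'))$ is uniform, so $\langle\psi_v,\psi_{v'}\rangle=0$. Bessel's inequality applied to $z_a-\frac12$ gives $\sum_vd(a,v)^2\le K/4$. Consequently, the set $\Gamma=\{(a,v):d(a,v)>\frac1{2n}\}$ has at most $Kn^2|\F|$ elements.

If $p\in U(z)$, then $\E_a d(a,p(a))>\frac1n$. Since $d\le1$, the graph of $p$ contains more than $t=|\F|/(2n)$ points of $\Gamma$. Note that $st\ge2|\Gamma|$, and that $t\ge s^2$ by \eqref{eq:field}. Two distinct graphs share at most $s$ points. If $U(z)$ had $s$ elements, we would obtain
\[
|\Gamma|>st-\binom s2s\ge\frac{st}2\ge|\Gamma|,
\]
a contradiction. Finally, $t^2\ge s^2t\ge s|\Gamma|$. List decoding therefore returns a superset of $U(z)$, whose members can be tested one by one.
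\end{proof}

\subsection{The Algorithm and Its Guarantee}

We identify $c\in\F$ with a constant polynomial. To each example we attach the nonzero polynomial
\[
p_z(X)=\prod_{c\in\F\cap U(z)}(X-c),
\]
where an empty product equals $1$. Its degree is less than $s$ by Lemma~\ref{lem:few}, so it indexes a sublist. In Algorithm~\ref{alg}, the objects $\F$, $U(z)$ and $p_z$ refer to the current list, and all ties are broken by a fixed order.

\begin{algorithm}[H]
\caption{Deterministic rounding of a list}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a list $I$ of $m$ hypotheses, with $m\ge4$ a power of four, and a sample $S$ of size $n$
\STATE Set $L=\lceil11\ln(e+\ln m/\ln n)\rceil$ and $q=\lfloor n/(6L)\rfloor$; if $q<2$, return the first entry of $I$
\WHILE{$|I|\ge n^{64}$}
\STATE Take the next three batches $S_1,S_2,S_3$ of $q$ examples each
\STATE Choose $c^\star\in\F$ that is not a root of any nonzero polynomial in $\bigcup_{z\in S_1}U(z)$
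\STATE Among the candidates $c^\star$ and $p_z$, $z\in S_2$, choose the $p$ that is unfair to the fewest examples of $S_3$
\STATE Replace $I$ by $I_p$
\ENDWHILE
\STATE \textbf{Return:} the entry of $I$ chosen by rule (i) or (ii) of Lemma~\ref{lem:select} on the last $\lceil n/2\rceil$ examples
\end{algorithmic}
\end{algorithm}

The element $c^\star$ exists because at most $qs^2<|\F|$ roots are excluded. The next lemma is the central step. Its guarantee does not depend on the size of the list.

\begin{lemma}[\small One round]
\label{lem:round}
For any list $I$ entering the loop, any $\D$ and any $\kappa\ge1$, the chosen polynomial $p$ satisfies
\[
\Prob_{S_1,S_2,S_3}\Big[\R(I_p)\le\R(I)+\frac{13\kappa}{q}\Big]\ge1-3qe^{-\kappa}.
\]
\end{lemma}
\begin{proof}
Let $\eta=\kappa/q$. We may assume that $\eta\le1$. For \emph{every} example $z$, observed or not, the definitions of $p_z$ and $c^\star$ give
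\begin{equation}
c^\star\in U(z)\ \Longrightarrow\ p_z(c^\star)=0\ \Longrightarrow\ p_z\notin U(z')\text{ for all }z'\in S_1.\label{eq:key}
\end{equation}

\emph{Some candidate is good.} Let $G=\{z:u(p_z)\le\eta\}$. If $\D(G)\ge\eta$, then $S_2$ meets $G$ except with probability $(1-\eta)^q\le e^{-\kappa}$. In that event, some candidate has $u\le\eta$.

Suppose instead that $\D(G)<\eta$. For a fixed $z\notin G$, implication \eqref{eq:key} yields
\[
\Prob_{S_1}[c^\star\in U(z)]\le(1-u(p_z))^q\le e^{-\kappa}.
\]
By Fubini's theorem and Markov's inequality, $\D\{z\notin G:c^\star\in U(z)\}\le\eta$ except with probability $e^{-\kappa}/\eta\le qe^{-\kappa}$. In that event, $u(c^\star)\le2\eta$.

\emph{The chosen candidate is good.} Condition on $S_1$ and $S_2$. The number $Y$ of examples of $S_3$ to which a candidate is unfair is binomial with mean $qu$, so $\E e^{\pm Y}\le\exp((e^{\pm1}-1)qu)$. It follows that
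\begin{align*}
u\le2\eta\ &\Longrightarrow\ \Prob[Y\ge6\kappa]\le e^{2(e-1)\kappa-6\kappa}\le e^{-\kappa},\\
u>12\eta\ &\Longrightarrow\ \Prob[Y\le6\kappa]\le e^{6\kappa-12(1-1/e)\kappa}\le e^{-\kappa}.
\end{align*}
There are at most $q+1$ candidates. Hence $u(p)\le12\eta$, except with total probability $(2q+1)e^{-\kappa}$. We conclude with \eqref{eq:sub} and $\frac1n\le\eta$.
\end{proof}

\begin{theorem}[\small Rounding a list]
\label{thm:list}
Algorithm~\ref{alg} is deterministic and, given the losses, runs in time polynomial in $m$ and $n$. For any input list $I$, distribution $\D$ and $\delta\in(0,1]$, its output $\hat\rho$ satisfies the following.
\begin{enumerate}
\item[(i)] With rule (i), $\E\R(\hat\rho)\le\R(I)+CL^2\ln n/n$.
\item[(ii)] With rule (ii), with probability at least $1-\delta$,
\[
\R(\hat\rho)\le\R(I)+C\sqrt{\R(I)\ln(n/\delta)/n}+CL^2\ln(n/\delta)/n.
\]
\end{enumerate}
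\end{theorem}
\begin{proof}
If $q<2$, then $n<12L$ and both bounds are trivial for $C$ large enough. Otherwise, $n\ge12L$ and $q\ge n/(12L)$.

Each round multiplies $\ln|I|$ by at most $\frac{29}{32}\le e^{-1/11}$, so there are at most $L$ rounds. They use at most $3qL\le n/2$ examples, and all batches are therefore disjoint. The running time follows from Lemma~\ref{lem:few}.

Take $\kappa=\ln(n/\delta)\ge1$ and apply Lemma~\ref{lem:round} to each round, conditionally on the previous ones. Except with probability $3qLe^{-\kappa}\le\delta/2$, the final list $I'$ satisfies
\begin{equation}
\R(I')\le\R(I)+156\,L^2\kappa/n.\label{eq:final}
\end{equation}
Moreover, $|I'|<n^{64}$ always holds.

For \textit{(i)}, use \eqref{eq:final} with $\delta=\frac1n$. The failure event adds at most $\frac1n$ to the expectation, and Lemma~\ref{lem:select}(i) adds $O(\ln n/n)$. For \textit{(ii)}, apply Lemma~\ref{lem:select}(ii) with confidence parameter $\delta/2$, for which $t=O(\kappa)$. Then substitute \eqref{eq:final} and use $\sqrt{x+y}\le\sqrt x+\sqrt y$.
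\end{proof}

The running time is polynomial once the list is given. The list of Lemma~\ref{lem:sparse} depends only on $Q$ and $n$, and we do not claim that it can always be constructed efficiently.

\section{Conclusion}

The random draw in a disintegrated bound can be replaced by a deterministic computation on fresh examples, and their number need only be polynomial in $\ln\ln M$. No number of examples independent of $M$ suffices. In that regime, determinism can cost a factor two for Dirichlet hyper-posteriors and the entire guarantee for general ones.

These results are theoretical. Algorithm~\ref{alg} improves on the classical route only when $M$ is superpolynomial in $n$, and the lower bounds use a tower-type number of voters. The main open problem is to locate the sample complexity of rounding between $\log^*M$ and $\widetilde O((\ln\ln M)^2)$. We also do not know whether Theorem~\ref{thm:two} holds when each Dirichlet parameter, rather than their sum, is fixed.

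\appendix

\section{Proofs of the Lower Bounds}
\label{app}

\subsection{From Fixed Lists to Arbitrary Learners}

A finite family $\G$ of $w$-tuples of examples is an \emph{$(r,\alpha)$-trap} if, for any $r$ weight vectors, there is a tuple in $\G$ on which each of them has average loss at least $\alpha$. A trap defeats lists that are fixed in advance. The next lemma shows that a sequence of traps defeats any learner. Its reverse-order choice is the one used in Shelah's cube lemma \cite{shelah} and in the blockers of Alon et al.\ \cite{afkk}.

\begin{lemma}
\label{lem:diag}
Fix an example $z_0$. For $i=1,\dots,T$, let $\G_i$ be an $(r_i,\alpha)$-trap of $w$-tuples, where
\[
r_i=2^b(Tw+1)^n\prod_{j<i}|\G_j|.
\]
For every learner $A$ with $b$ random bits, there are tuples $g_i\in\G_i$ with the following property. For every $i$, every $\omega$, and every sample $S$ made of $z_0$ and of entries of the tuples $g_j$ with $j\ne i$, the vector $A(S,\omega)$ has average loss at least $\alpha$ on $g_i$.
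\end{lemma}
\begin{proof}
We choose $g_T,g_{T-1},\dots,g_1$ in this order. Suppose that $g_{i+1},\dots,g_T$ are fixed. Collect the outputs $A(S,\omega)$ over all $\omega$, all possible choices of $g_1,\dots,g_{i-1}$, and all samples made of $z_0$ and of entries of the $T-1$ resulting tuples. There are at most $r_i$ outputs. Choose $g_i\in\G_i$ on which each of them has average loss at least $\alpha$.
\end{proof}

For $p\in(0,1]$, let $\D_p$ put mass $1-p$ on $z_0$ and mass $p/(Tw)$ on each entry of each $g_i$. We view a draw from $\D_p$ as selecting either $z_0$ or an entry of one of the tuples. If the sample uses $t$ of the tuples, Lemma~\ref{lem:diag} gives
\begin{equation}
R_{\D_p}(A(S,\omega))\ge p\,\alpha\,(1-t/T),\qquad\text{where }t\le n.\label{eq:risk}
\end{equation}

In both constructions below, the cardinality of an $(r,\alpha)$-trap and the number of voters it needs are at most $\Phi(r)$, where $\Phi$ is an iterated exponential whose height does not depend on $r$. Since $r_{i+1}\le r_i\Phi(r_i)$, all $T$ traps are available once
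\begin{equation}
M\ge\tow(\log^*r_1+C'T),\label{eq:size}
\end{equation}
where $C'$ depends only on that height.

\subsection{Proof of Theorem~\ref{thm:stumps}}
\label{app:stumps}

The proof combines sliding-window minima \cite{winnowing} with a Ramsey argument, a tool also used for PAC-Bayesian lower bounds in \cite{livni}. Write $[N]=\{1,\dots,N\}$. The functions $\operatorname{sign}(\cdot-\theta)$ form a basis of $\mathbb R^{[N]}$. Hence the votes over stumps are exactly the classifiers that predict $+1$ if and only if $\phi_1(x_1)+\phi_2(x_2)>0$, for some real functions $\phi_1,\phi_2$.

Let $\lambda=\lceil2/\epsilon\rceil$, $d=\lambda^2$ and $k=2\lambda^3$. For an integer $N_0$ with $\binom{N_0}k\le N$, identify the $k$-subsets of $[N_0]$ with distinct elements of $[N]$.

\textbf{The hyper-posterior.}
Give the elements of $[N_0]$ independent uniform marks in $[0,1]$. For a $k$-subset $V$, count the elements of $V$ that are larger than its element of least mark. Let $\varphi(V)\in\{0,\dots,\lambda-1\}$ be this count modulo $\lambda$, and set $\varphi=0$ on the rest of $[N]$. Let $Q$ be the law of the vote with score $\varphi(x_2)-\varphi(x_1)-\frac12$.

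\textbf{The examples.}
For a set $a=\{a_0<a_1<\dots\}\subseteq[N_0]$, write $W_t=\{a_t,\dots,a_{t+k-1}\}$. When $|a|=k+d$, let $g(a)$ be the tuple of the $w=2\lambda$ examples
\[
\big((W_0,W_{j\lambda}),-1\big)\quad\text{and}\quad\big((W_0,W_{j\lambda+1}),+1\big),\qquad0\le j<\lambda.
\]
For $s\le d$, the windows $W_0$ and $W_s$ have the same element of least mark with probability $\frac{k-s}{k+s}\ge1-\frac1\lambda$. In that event, $\varphi(W_s)\equiv\varphi(W_0)+s\pmod\lambda$. The random vote is then correct on the example with offset $s$, unless $s\equiv1$ and $\varphi(W_0)=\lambda-1$.

Since $\lambda$ divides $k$, we have $\Prob[\varphi(W_0)=\lambda-1]=\frac1\lambda$. Thus $Q$ errs on each of these examples with probability at most $2/\lambda\le\epsilon$. We take $z_0=((1,1),-1)$, on which $Q$ never errs.

\textbf{The traps.}
By Ramsey's theorem, there is $N(r)$ such that every coloring of the $(k+d)$-subsets of $[N(r)]$ with $2^{r(d+1)}$ colors has a monochromatic set of size $k+2d$. Moreover, $N(r)$ is bounded by an iterated exponential in $r$ whose height depends only on $k$ and $d$ \cite{erdosrado}. We claim that
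\[
\{g(a):a\subseteq[N(r)],\ |a|=k+d\}
\]
is an $(r,\alpha)$-trap with $\alpha=\frac{\lambda-1}{2\lambda}$.

Given $r$ votes, color each $a$ by their predictions on $(W_0,W_s)$ for $0\le s\le d$. Consider the windows of a monochromatic set of size $k+2d$. For each of the votes, the prediction on $(W_t,W_{t+s})$ with $0\le s,t\le d$ is a sign $\sigma(s)$ that does not depend on $t$.

Suppose that $\sigma(s)<\sigma(s+1)$ for some $s<d$. Comparing the inputs $(W_{d-s},W_d)$ and $(W_{d-s},W_{d+1})$ gives $\phi_2(W_d)<\phi_2(W_{d+1})$. A descent $\sigma(s')>\sigma(s'+1)$ gives the opposite inequality in the same way. Therefore $\sigma$ is monotone, and it has at most one ascent.

Being correct on both examples of index $j$ requires an ascent at $j\lambda$. Let $a$ consist of the first $k+d$ elements of the monochromatic set. Each of the $r$ votes then errs on at least $\lambda-1$ entries of $g(a)$, which proves the claim.

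\textbf{End of the proof.}
Take $T=\lambda n$, $N_0=\max_iN(r_i)$ and $p=1$. By \eqref{eq:size}, the condition $N\ge\tow(C_\epsilon(n+b))$ suffices for the construction. We have $R_{\D_1}(Q)\le\epsilon$. By \eqref{eq:risk}, every output of the learner has risk at least $\frac12(1-\frac1\lambda)^2\ge\frac12-\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}
\label{app:two}

For $E\subseteq[M]$, let $z_E$ be the example with label $+1$ on which exactly the voters in $E$ are wrong, and let $z_0=z_\emptyset$. Write $\rho(E)=\sum_{j\in E}\rho_j$. If $\theta=|E|/M\in(0,1)$, then $Q$ errs on $z_E$ with probability
\[
\chi(\theta)=\Prob\big[\mathrm{Beta}(a\theta,a(1-\theta))\ge\tfrac12\big].
\]
The function $\chi$ is continuous and nondecreasing, and $\chi(\frac12)=\frac12$. Fix $\eta\in(0,\frac16)$ such that $\chi(\frac12+3\eta)\le\frac12+\epsilon$.

Given $r$, let $J=\lceil(r+1)/\eta\rceil$ and suppose that $M\ge J/\eta$. Partition $[M]$ into blocks $E_1,\dots,E_J$ of size at most $(1+\eta)M/J$. Let $\G$ consist of the single examples $z_E$ for which $E$ is a union of at most $(\frac12+2\eta)J$ blocks. Then $|\G|\le2^J$. Each such $E$ satisfies $|E|/M\le\frac12+3\eta$, so $Q$ errs on $z_E$ with probability at most $\frac12+\epsilon$.

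We show that $\G$ is an $(r,1)$-trap by the standard rounding of a vertex of a polytope. Given $\rho^1,\dots,\rho^r\in\W$, consider the set of $\xi\in[0,1]^J$ such that
\[
\sum_j\xi_j=(\tfrac12+\eta)J\qquad\text{and}\qquad\sum_j\xi_j\,\rho^i(E_j)=\tfrac12+\eta\quad(1\le i\le r).
\]
This polytope contains the constant vector $\frac12+\eta$. It therefore has a vertex, which has at most $r+1$ fractional coordinates. Let $E$ be the union of the blocks on which this vertex is positive. There are at most $(\frac12+\eta)J+r+1\le(\frac12+2\eta)J$ such blocks, so $z_E\in\G$. Moreover, $\rho^i(E)>\frac12$ for every $i$, so all $r$ votes err on $z_E$.

Take $w=1$ and $T=\lceil n/\epsilon\rceil$. By \eqref{eq:size}, the assumption on $M$ suffices. No vote errs on $z_0$, so $R_{\D_p}(Q)\le p(\frac12+\epsilon)$. By \eqref{eq:risk}, every output of the learner has risk at least $p(1-\epsilon)$. \qed

\subsection{Proof of the Lower Bound in Corollary~\ref{cor:price}}
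\label{app:price}

Use the construction of Appendix~\ref{app:stumps} with $b=0$ and $\epsilon=\frac1{10}$, so that $\alpha=\frac{19}{40}$ and $w=40$. Let $1\le T\le n$ and $p=T/(2n)$. The sample uses at most $np=T/2$ tuples in expectation. By \eqref{eq:risk},
\[
\E R_{\D_p}(A(S))-R_{\D_p}(Q)\ \ge\ p\Big(\frac\alpha2-\epsilon\Big)\ \ge\ \frac{T}{15n}.
\]
Here $r_1\le(41n)^n$, so $\log^*r_1\le\log^*n+C$. By \eqref{eq:size}, it suffices that $M\ge\tow(\log^*n+C_1T)$ for an absolute integer $C_1$. If necessary, we duplicate a stump to obtain exactly $M$ voters. We may thus take
\[
T=\min\Big\{n,\Big\lfloor\frac{\log^*M-\log^*n-1}{C_1}\Big\rfloor\Big\}
\]
whenever this number is positive, which gives the claim. Otherwise the claimed lower bound is nonpositive for $C\ge C_1+1$, and $\Delta(n,M)\ge0$ follows by taking identical voters. \qed

\end{document}
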